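# Online Sparsifying Transform Learning Converges Without Nondegeneracy Assumptions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online transform learning alternates between thresholding the newest signal and updating a square transform through a singular value decomposition (SVD). Ravishankar and Bresler proved that the iterates approach the stationary set of the expected cost, provided that the singular values met along the run stay separated from each other and from zero. This condition can fail with probability one, even for white signals. We remove it. For independent, identically distributed signals with a finite moment of order greater than two, the iterates approach the stationary set almost surely, for every regularization weight and every choice of SVD. No density or normalization is needed, and the result also covers the fast rank-one update. For a class of laws that includes every bounded signal in Gaussian noise, the iterates converge to a single point. With the exact update, this point is second-order stationary. An example shows that independence cannot be replaced by geometric mixing.**

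***Index Terms*—Sparsifying transforms, Online learning, Convergence guarantees, Stochastic majorization-minimization, Saddle points.**

## I. Introduction

This paper strengthens the guarantee proved by Ravishankar and Bresler [2] for the online transform learning algorithms of [1]. We first describe what is known and what is new, and then recall the problem and the algorithms.

### A. Background and Contributions

In the transform model, a matrix $W$ maps a signal $y$ close to a sparse vector. The online methods of [1] learn $W$ from a stream, coding each signal only once. The main result of [2] is that the costs converge and the transforms approach the stationary set of the expected cost. It requires unit-norm signals (A1), exact transform updates (A2), and independent, identically distributed (i.i.d.) signals with a density (A4). It also requires the singular values in the update to be uniformly separated from each other and from zero (A3).

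Assumption A3 concerns the trajectory, and it can fail on almost every run (Appendix E). It serves to make successive transforms close. Without it, the update can have many minimizers, and the transform can jump by a fixed amount at arbitrarily late times.

The general analyses known to us exclude such jumps. Those in [4]–[6] rely on strong convexity or quadratic growth of the surrogate costs. Lyu [7] treats weakly convex and multi-convex surrogates and obtains rates, but adds a proximal term or a shrinking trust region to the algorithm. The analysis in [8] assumes regularity of the minimizer as a function of the accumulated statistics. Results on saddle avoidance need a smooth mean field and exciting noise [9]–[11], or differentiable sample updates and a random initialization [12]. None of these properties is given here.

Our contributions are as follows.

1. We prove the main result of [2] without A1, without A3, and without a density, for both the exact and the fast update.
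2. Under a condition on the signal law alone, we obtain convergence to a single point. For the exact update, the limit is second-order stationary, and the increment rates of [2] hold without A3.
3. We show that the first result is false for geometrically mixing signals.

Several tools are borrowed. Lemma 3 is a version of the standard follow-the-leader comparison (cf. [13]). The Łojasiewicz inequality is used as in [14], [15], and Proposition 6 adapts the method of [9]–[11]. Volume growth was used to study learning in games in [16], and null sets for a fixed data sequence appear in [12]. The main new steps are the control of jumps in Proposition 2 and the proof in Proposition 5 that the limit is automatically nondegenerate.

### B. Problem Formulation

Fix $\lambda_0>0$ and a sparsity level $1\le s\le n$. We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and set $v(W)=\|W\|^2-\log|\det W|$. Given signals $y_j\in\mathbb R^n$, the cost at time $t$ is

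$$\hat g_t(W)=\frac1t\sum_{j=1}^t\Big\{\|Wy_j-x_j\|^2+\lambda_0\|y_j\|^2v(W)\Big\}.\tag{1}$$

The variables are $W\in\mathbb R^{n\times n}$ and the newest code $x_t$, which has at most $s$ non-zero entries. Earlier codes are kept fixed.

### C. Algorithms

Let $H_s$ keep the $s$ entries of largest magnitude, with ties resolved in favor of lower indices. Starting from a nonsingular $W_0$, the sparse coding step sets $x_t=H_s(W_{t-1}y_t)$. Define

$$\Gamma_t=\frac1t\sum_{j\le t}y_jy_j^T,\qquad S_t=\frac1t\sum_{j\le t}x_jy_j^T,\qquad \nu_t=\frac1t\sum_{j\le t}\|x_j\|^2,$$

together with $\beta_t=\lambda_0\operatorname{tr}\Gamma_t$ and $L_t=(\Gamma_t+\beta_tI)^{1/2}$. The transform update forms

$$Z_t=S_tL_t^{-1}\ \ \text{(exact)},\qquad\text{or}\qquad Z_t=\frac1t\sum_{j\le t}x_jy_j^TL_j^{-1}\ \ \text{(fast)}.\tag{2}$$

It then takes a full SVD $Z_t=R_t\Sigma_tQ_t^T$ and sets

$$V_t=R_t\phi_t(\Sigma_t)Q_t^T,\qquad W_t=V_tL_t^{-1},\qquad \phi_t(\sigma)=\tfrac12\Big(\sigma+\sqrt{\sigma^2+2\beta_t}\Big).\tag{3}$$

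For every choice of SVD, the proof of [3, Proposition 1] shows that

$$V_t\in\arg\min_V\big\{\|V\|^2-\beta_t\log|\det V|-2\operatorname{tr}(V^TZ_t)\big\},\tag{4}$$

and that the minimizer is unique when $Z_t$ is nonsingular. Thus the exact update minimizes (1). The fast update follows the approximation in [1]: up to scaling, $Z_t$ changes by rank one, so its SVD can be updated cheaply. Our statements about it refer to (2) and (3).

Section II gives the assumptions, Section III the results, and Section IV their proofs. Section V concludes.

## II. Notations and Assumptions

### A. Notations

We write $\langle\cdot,\cdot\rangle$ for the trace inner product, $\sigma_1\ge\dots\ge\sigma_n$ for singular values, and $GL_n$ for the nonsingular matrices. The law of a signal $y$ is $\pi$. Let $\Gamma=\mathbb E[yy^T]$, $\beta=\lambda_0\operatorname{tr}\Gamma$ and $L=(\Gamma+\beta I)^{1/2}$. For symmetric $G$, put

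$$\Psi_G(W)=\operatorname{tr}(WGW^T)+\lambda_0\operatorname{tr}(G)\,v(W),\qquad\psi=\Psi_\Gamma .$$

Then $\hat g_t=\Psi_{\Gamma_t}-2\langle\cdot,S_t\rangle+\nu_t$. The loss and the empirical cost are

$$u(y,W)=\|Wy-H_s(Wy)\|^2+\lambda_0\|y\|^2v(W),\qquad g_t(W)=\frac1t\sum_{j\le t}u(y_j,W).$$

We call $y$ *tie-free* for $W$ if the entries of $Wy$ have distinct magnitudes. Near such a pair, $H_s$ acts as a fixed coordinate projection.

Let $\mathcal F_t=\sigma(y_1,\dots,y_t)$. The SVD at time $t$ may be chosen by any $\mathcal F_t$-measurable rule. In pathwise estimates, the positive constants $c,C$ may depend on the sample path, but never on time indices.

### B. Assumptions

**(B1) Random Signals.** The signals are i.i.d. and non-zero, and $\mathbb E\|y\|^p<\infty$ for some $p>2$.

This is the only assumption in our first theorem. It allows exactly sparse models, and sampling with replacement from a finite data set. The second theorem also uses the following.

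**(B2) Regular Law.** We have $n\ge3$, $s<n$ and $\mathbb E\|y\|^8<\infty$. Given $\|y\|$, the direction $y/\|y\|$ has an almost everywhere positive density on the unit sphere. The function $\mathbb E\,u(y,\cdot)$ is real analytic on $GL_n$.

For $n\ge3$ and $s<n$, B2 holds for unit-norm signals with a real analytic density. It also holds for any bounded signal plus independent nondegenerate Gaussian noise (Appendix D).

### C. Expected Transform Learning Cost

The expected cost is

$$g(W)=\mathbb E\,u(y,W)=\psi(W)-F(W),\qquad F(W)=\mathbb E\|H_s(Wy)\|^2 .$$

Since $z\mapsto\|H_s(z)\|$ is a norm, $F$ is convex. We call $W\in GL_n$ *stationary* if $\nabla\psi(W)\in\partial F(W)$. This is Clarke stationarity for $g$.

If $\pi$ gives no mass to hyperplanes through the origin, as under A4 or B2, then ties have probability zero. Dominated convergence gives $\nabla F(W)=2\mathbb E[H_s(Wy)y^T]$ on $GL_n$, and stationarity means $\nabla g(W)=0$.

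## III. Main Results

Both theorems hold for every $\lambda_0>0$, every $W_0\in GL_n$ and every rule for choosing the SVD.

**Theorem 1:** Under B1, the following hold almost surely (a.s.) for the exact and for the fast update.

(i) $\hat g_t(W_t)$, $g_t(W_t)$ and $g(W_t)$ converge to a common limit $g^*$.

(ii) The sequences $\{W_t\}$ and $\{W_t^{-1}\}$ are bounded. Every accumulation point of $\{W_t\}$ is stationary and has expected cost $g^*$.

(iii) The distance from $W_t$ to the stationary set tends to zero.

**Theorem 2:** Under B1 and B2, almost surely:

(iv) For either update, $W_t$ converges to a single point $W_\infty$, and $\nabla g(W_\infty)=0$.

For the exact update, almost surely also:

(v) $\nabla^2g(W_\infty)\succeq0$.

(vi) $\nabla^2\psi(W_\infty)\succ0$, and $\lim_tS_t$ has rank at least $n-1$.

(vii) With $\gamma_t=(1+\|y_{t+1}\|^2)/t$, we have $\|W_{t+1}-W_t\|=O(\gamma_t)$ and $\hat g_{t+1}(W_t)-\hat g_{t+1}(W_{t+1})=O(\gamma_t^2)$.

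Theorem 1 contains Statements (i)–(iv) of [2, Section III]. For unit-norm signals, (vii) gives the $O(1/t)$ and $O(1/t^2)$ rates that [2] derives from A3.

Appendix E shows that (iv), (vi) and (vii) can fail under B1 alone, and that Theorem 1 can fail for dependent signals. We do not claim that $W_\infty$ is a global minimizer.

## IV. Proof of Convergence

We establish the results in the following order.

1. The iterates are bounded, and time averages of $g(W_t)$ converge.
2. The sequence $g(W_t)$ itself converges, and accumulation points are stationary.
3. Under B2, the iterates converge.
4. For the exact update, the limit is nondegenerate and is not a strict saddle.

Assumption B1 is in force throughout.

*Lemma 1:* There is a deterministic compact set $\mathcal K\subset GL_n$ such that, a.s., $\{W_t\}$ is bounded and its accumulation points lie in the interior of $\mathcal K$.

*Proof:* Let $\rho=1/(1+\lambda_0)<1$, so that $\Gamma\preceq\rho L^2$. Put $m_t=1+\max_{0\le j\le t}\|W_jL\|^2$ and

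$$\mu_j=\|W_{j-1}y_j\|^2-\operatorname{tr}(W_{j-1}\Gamma W_{j-1}^T).$$

The ratios $\mu_j/m_{j-1}$ are martingale differences bounded in $L^{p/2}$. By Theorem 3 of Appendix C, $\sum_j\mu_j/(jm_{j-1})$ converges a.s. Kronecker's lemma and $\|x_j\|\le\|W_{j-1}y_j\|$ give

$$\nu_t\le\frac\rho t\sum_{j=0}^{t-1}\|W_jL\|^2+o(m_{t-1}).\tag{5}$$

In (2), $Z_t=t^{-1}\sum_jx_jz_j^T$, with $z_j=L_t^{-1}y_j$ or $z_j=L_j^{-1}y_j$. In both cases the strong law gives $t^{-1}\sum_jz_jz_j^T\to L^{-1}\Gamma L^{-1}\preceq\rho I$. Hence $\|Z_t\|^2\le(\rho+o(1))\nu_t$. Since

$$\sqrt{\beta_t/2}+\sigma/2\le\phi_t(\sigma)\le\sqrt{\beta_t/2}+\sigma,\tag{6}$$

we obtain $\|W_tL\|\le(1+o(1))\big(\sqrt{\rho\nu_t}+\sqrt{n\beta/2}\big)$.

By (5), this is at most $(\rho+o(1))\sqrt{m_{t-1}}+O(1)$, so $m_t$ is bounded. A second use of (5) then yields $\limsup\|W_tL\|\le\sqrt{n\beta/2}/(1-\rho)$. Finally, (6) gives $\liminf\sigma_n(W_tL)\ge\sqrt{\beta/2}$. ■

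We next put the two updates in a common form. Let $B_0=I$, and for $t\ge1$ set

$$\begin{aligned}
&\text{exact:}&&B_t=I,&&a(y,U)=\|Uy\|^2+\lambda_0\|y\|^2v(U),\\
&\text{fast:}&&B_t=LL_t^{-1},&&a(y,U)=\|UL\|^2-\lambda_0\|y\|^2\log|\det U|.
\end{aligned}$$

Define $U_t=W_tB_t^{-1}$ and

$$q_j(U)=a(y_j,U)-2x_j^TUB_jy_j+\|x_j\|^2,\qquad \ell(y,U)=a(y,U)-\|H_s(Uy)\|^2 .$$

By (4), $U_t$ minimizes $\sum_{j\le t}q_j$. In both cases $\mathbb E\,\ell(y,U)=g(U)$, and $a(y,U)$ depends on $U$ only through $U^TU$. Since $B_t\to I$, there is a.s. a time $t_0\ge1$ with $U_t,W_t\in\mathcal K$ for all $t\ge t_0$.

With all sums taken over $t<j\le t+k$, let

$$\begin{aligned}D_{t,k}={}&\sup_{U\in\mathcal K}\Big|\sum_j\big(\ell(y_j,U)-g(U)\big)\Big|+\Big\|\sum_j(y_jy_j^T-\Gamma)\Big\|\\&+\Big|\sum_j\big(\ell(y_j,U_{j-1})-g(U_{j-1})\big)\mathbf 1_{\{U_{j-1}\in\mathcal K\}}\Big|.\end{aligned}$$

The following lemma is proved in Appendix A.

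*Lemma 2:* There are deterministic $\alpha\in(0,1)$ and $C_0$ such that $\Xi_t=1+\sup_{k\ge1}k^{\alpha-1}D_{t,k}$ has these properties.

(a) $\mathbb E[\Xi_t\mid\mathcal F_t]\le C_0$ for all $t\ge0$.

(b) Almost surely, for every accumulation point $(U,S)$ of $(U_t,S_t)$ and every finite list $z_1,\dots,z_k\in\operatorname{supp}\pi$, there are times $t_i\to\infty$ with

$$(U_{t_i},S_{t_i})\to(U,S),\qquad y_{t_i+j}\to z_j\quad(1\le j\le k),\qquad\Xi_{t_i+k}\le2C_0 .$$

Fix a path on which Lemmas 1 and 2(b) hold, every $\Xi_t$ is finite, and the empirical laws of the signals converge weakly to $\pi$. Since $\sum_{i\le k}\|y_{t+i}\|^2\le C\Xi_tk$, summation by parts gives

$$\sum_{j=t+1}^{t+k}j^{-\alpha}\|y_j\|^2\le C\Xi_tk^{1-\alpha}.\tag{7}$$

It follows from $\Xi_0<\infty$, (7) and $\|x_j\|\le C\|y_j\|$ that $\Gamma_t-\Gamma$, $B_t-I$, $U_t-W_t$ and $Z_tL-S_t$ are all $O(t^{-\alpha})$. Also, $S_t$ and $\nu_t$ are bounded, and they change by $o(1)$ between times $t$ and $t'$ with $t'/t\to1$. Put $h_t=\psi-2\langle\cdot,S_t\rangle+\nu_t$. Uniformly on $\mathcal K$,

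$$\frac1t\sum_{j\le t}q_j=h_t+O(t^{-\alpha}),\qquad\hat g_t=h_t+O(t^{-\alpha}),\qquad g_t=g+O(t^{-\alpha}).\tag{8}$$

For an $s$-sparse $x$ we have $x^Tz\le\|x\|\|H_s(z)\|$, and therefore

$$\|x\|^2-2x^Tz+\|H_s(z)\|^2\ge\big(\|H_s(z)\|-\|x\|\big)^2.\tag{9}$$

The left side vanishes at $x=H_s(z)$. Applying (9) to $\hat g_t-g_t$ gives, for $U\in\mathcal K$,

$$h_t(U)-g(U)\ge\frac1t\sum_{j\le t}\big(\|H_s(Uy_j)\|-\|x_j\|\big)^2-Ct^{-\alpha}.\tag{10}$$

The next lemma lets us restart the analysis at any time, whatever the size of the jumps.

*Lemma 3:* For $t\ge0$ and $k\ge1$,

$$\sum_{j=t+1}^{t+k}q_j(U_{t+k})\le\sum_{j=t+1}^{t+k}q_j(U_{j-1}).\tag{11}$$

Consequently, for $t\ge t_0$,

$$\sum_{j=t+1}^{t+k}\big[\ell(y_j,U_{t+k})-\ell(y_j,U_{j-1})\big]\le C\sum_{j=t+1}^{t+k}j^{-\alpha}\|y_j\|^2.\tag{12}$$

*Proof:* Let $M_t=\min\sum_{j\le t}q_j$, with $M_0=0$. Then $M_j-M_{j-1}\le q_j(U_{j-1})$, while $M_{t+k}-M_t$ is at least the left side of (11). This proves (11).

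By (9) and $B_j-I=O(j^{-\alpha})$, we have $q_j\ge\ell(y_j,\cdot)-Cj^{-\alpha}\|y_j\|^2$ on $\mathcal K$. Since $x_j=H_s(U_{j-1}B_{j-1}y_j)$, we also have

$$q_j(U_{j-1})\le\ell(y_j,U_{j-1})+Cj^{-\alpha}\|y_j\|^2.\tag{13}$$

These two bounds turn (11) into (12). ■

Write $\bar g_{t,k}=k^{-1}\sum_{j=0}^{k-1}g(U_{t+j})$ and $\bar g_k=\bar g_{0,k}$.

*Proposition 1:* The averages $\bar g_k$ converge to a limit $g^*$. For $t\ge t_0$ and $k\ge1$,

$$\bar g_{t,k}\ge g^*-C\Xi_tk^{-\alpha},\tag{14}$$

$$g(U_t)-Ct^{-\alpha}\le h_t(U_t)\le\bar g_t+Ct^{-\alpha}.\tag{15}$$

There are times $t'=t'(t)$ with $t'/t\to1$ and $g(U_{t'})\to g^*$. Finally, $h_t(U_t)$ and $\min_{\mathcal K}h_t$ both tend to $g^*$.

*Proof:* By (7), (12) and the definition of $\Xi_t$, we have $g(U_{t+k})\le\bar g_{t,k}+C\Xi_tk^{-\alpha}$. Hence

$$\bar g_{t,k+1}\le\bar g_{t,k}+C\Xi_tk^{-1-\alpha}.$$

The bounded sequence $\bar g_{t,k}$ therefore converges as $k\to\infty$. A limit of averages does not depend on the starting time, so it equals $g^*=\lim\bar g_k$. Summing the last display from $k$ to infinity gives (14).

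The lower bound in (15) follows from (10). For the upper bound, apply (11) from time zero, and use (7), (8) and (13). The finitely many terms with $U_{j-1}\notin\mathcal K$ contribute $O(1/t)$. In particular, $\limsup g(U_t)\le g^*$.

For each $\epsilon>0$, the average of $g(U_j)$ over $t\le j\le(1+\epsilon)t$ tends to $g^*$. Hence so does the maximum over this range. Letting $\epsilon$ decrease slowly gives $t'$.

By (15), $h_{t'}(U_{t'})\to g^*$. By (8), $h_t(U_t)=\min_{\mathcal K}h_t+o(1)$. The last claim follows because $h_t-h_{t'}\to0$ uniformly on $\mathcal K$. ■

Let $\Omega_S$ be the compact set of all $U$ such that $(U,S)$ is an accumulation point of $(U_t,S_t)$. Suppose that it is non-empty. Let $h_S$ be $\psi-2\langle\cdot,S\rangle$ plus the constant that makes $\min_{\mathcal K}h_S=g^*$. By Proposition 1, $h_{t_i}\to h_S$ uniformly on $\mathcal K$ whenever $S_{t_i}\to S$. Thus

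$$h_S\ge g\ \text{ on }\mathcal K,\qquad h_S=g^*\ \text{ on }\Omega_S.\tag{16}$$

*Lemma 4:* If $\Omega_S\ne\emptyset$, then $\max_{\Omega_S}g=g^*$. If $U$ and $U'$ both attain this maximum, then $\ell(y,U)=\ell(y,U')$ for all $y\in\operatorname{supp}\pi$.

*Proof:* By (16), $g\le g^*$ on $\Omega_S$. Take $S_{t_i}\to S$. Then $S_{t'(t_i)}\to S$ as well, and any accumulation point of $U_{t'(t_i)}$ attains $g^*$.

By (3), $W_t^TW_t=L_t^{-1}\phi_t\big((Z_t^TZ_t)^{1/2}\big)^2L_t^{-1}$. This is continuous in $(Z_t,\Gamma_t)$, even at singular $Z_t$. Hence $U^TU=U'^TU'$, and so $a(\cdot,U)=a(\cdot,U')$.

Next, the left side of (10) tends to zero along $t_i$, both at $U$ and at $U'$. By the triangle inequality,

$$\frac1{t_i}\sum_{j\le t_i}\big(\|H_s(Uy_j)\|-\|H_s(U'y_j)\|\big)^2\to0 .$$

The summand is a continuous non-negative function of $y_j$. By weak convergence its $\pi$-integral is zero, so it vanishes on $\operatorname{supp}\pi$. ■

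We now exclude rare jumps to costs below $g^*$. The idea is that such a jump is sometimes followed by many copies of a signal that favors it. The cost then stays low for longer than (14) permits.

*Proposition 2:* We have $g(U_t)\to g^*$.

*Proof:* Otherwise some $U^\circ\in\Omega_S$ has $g(U^\circ)<g^*$. Choose $U^*\in\Omega_S$ with $g(U^*)=g^*$. Since $\mathbb E[\ell(y,U^*)-\ell(y,U^\circ)]>0$, there is $z\in\operatorname{supp}\pi$ with

$$\delta:=\ell(z,U^*)-\ell(z,U^\circ)>0 .$$

Put $f=\ell(z,U^*)-\ell(z,\cdot)$ and $\Delta=g^*-g$. On $\Omega_S$ we have $\Delta\ge0$, and $\Delta=0$ implies $f=0$ by Lemma 4. By compactness there is $\delta'>0$ such that

$$U\in\Omega_S,\quad f(U)+\Delta(U)\ge\delta/2\quad\Longrightarrow\quad\Delta(U)\ge\delta'.\tag{17}$$

Fix a large $k$. Apply Lemma 2(b) to $(U^\circ,S)$ and a list of $k$ copies of $z$. After passing to a subsequence, $U_{t_i+j}\to U^j$ for $0\le j<2k$, with $U^0=U^\circ$. Each $U^j$ lies in $\Omega_S$, because $S_{t+1}-S_t\to0$. The $2k$ signals after time $t_i$ stay bounded as $i\to\infty$, so the right side of (12) tends to zero for these windows.

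First apply (12) from time $t_i$, with length $1\le l\le k$. In the limit,

$$l\,f(U^l)\ge\sum_{j=0}^{l-1}f(U^j).$$

By induction, $f(U^l)\ge\delta$ for $0\le l\le k$.

Next use length $k+l$, where $0\le l<k$. In the last $l$ terms, replacing $\ell$ by $g$ costs at most $\Xi_{t_i+k}\,k^{1-\alpha}$. In the limit,

$$\begin{aligned}k\,f(U^{k+l})+l\,\Delta(U^{k+l})&\ge\sum_{j=0}^{k-1}f(U^j)+\sum_{j=0}^{l-1}\Delta(U^{k+j})-2C_0k^{1-\alpha}\\&\ge k\delta-2C_0k^{1-\alpha}.\end{aligned}$$

If $2C_0k^{-\alpha}\le\delta/2$, then (17) gives $\Delta(U^{k+l})\ge\delta'$ for all $0\le l<k$. But (14), applied at time $t_i+k$, bounds the average of these numbers by $2CC_0k^{-\alpha}$. Since $\delta'$ and $C$ do not depend on $k$, this is a contradiction for large $k$. ■

*Proposition 3:* Every accumulation point of $\{W_t\}$ is stationary.

*Proof:* Such a point $U$ lies in some $\Omega_S$, and in the interior of $\mathcal K$. It minimizes $h_S$ on $\mathcal K$, so $\nabla\psi(U)=2S$. By Proposition 2 and (16), it also minimizes $h_S-g$ there. This function is $F-2\langle\cdot,S\rangle$ plus a constant. Since $F$ is convex, $2S\in\partial F(U)$. ■

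Lemma 1, Propositions 1–3 and (8) prove (i) and (ii). Statement (iii) follows by compactness. This proves Theorem 1. From now on we also assume B2.

*Proposition 4:* For either update, $S_t$ and $W_t$ converge a.s.

*Proof:* Let $d_t=\bar g_t-g(U_t)+C't^{-\alpha}$. For $C'$ large, (15) gives $d_t\ge t^{-\alpha}$ for $t\ge t_0$. Also, $d_t\to0$.

By (10), the function $h_t-g+Ct^{-\alpha}$ is non-negative on $\mathcal K$. Its Hessian $\nabla^2F$ is bounded there, and its value at $U_t$ is $O(d_t)$. For large $t$, a ball of fixed radius about $U_t$ lies in $\mathcal K$. Taylor's formula for a step of length $\sqrt{d_t}$ against the gradient yields

$$\|\nabla F(U_t)-2S_t\|\le C\sqrt{d_t}.\tag{18}$$

The first-order condition in (4) gives $\nabla\psi(U_t)-2S_t=O(t^{-\alpha})$. Hence $\|\nabla g(U_t)\|\le C\sqrt{d_t}$.

Since $\bar g_j-\bar g_{j+1}=(\bar g_j-g(U_j))/(j+1)$, we have

$$\tau_t:=\sum_{j\ge t}\frac{d_j}{j+1}=\bar g_t-g^*+O(t^{-\alpha})\le|g(U_t)-g^*|+Cd_t .$$

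Apply Theorem 5 of Appendix C to the set of accumulation points, on which $g=g^*$. It gives $\theta\in[1/2,1)$ with $\tau_t^\theta\le C\sqrt{d_t}$ for large $t$. By concavity,

$$\tau_t^{1-\theta}-\tau_{t+1}^{1-\theta}\ge(1-\theta)\,\tau_t^{-\theta}\frac{d_t}{t+1}\ge\frac{c\sqrt{d_t}}{t+1}.$$

Thus $\sum_t\sqrt{d_t}/(t+1)<\infty$. Now write

$$S_{t+1}-S_t=\frac{\frac12\nabla F(W_t)-S_t}{t+1}+\frac{x_{t+1}y_{t+1}^T-\frac12\nabla F(W_t)}{t+1}.$$

The first terms are summable, by (18) and $W_t-U_t=O(t^{-\alpha})$. The second terms, multiplied by $\mathbf 1_{\{W_t\in\mathcal K\}}$, are martingale differences with summable variances. So $S_t$ converges a.s., say to $S_\infty$.

By the proof of Proposition 3, any two accumulation points $W,W'$ satisfy $\nabla F(W)=\nabla F(W')=2S_\infty$. For $x=H_s(z)$ and $x'=H_s(z')$,

$$2\langle x-x',z-z'\rangle=\big(\|z-x'\|^2-\|z-x\|^2\big)+\big(\|z'-x\|^2-\|z'-x'\|^2\big),\tag{19}$$

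and both brackets are non-negative. With $z=Wy$ and $z'=W'y$, the left side has mean zero. Ties have probability zero, so $H_s(Wy)=H_s(W'y)$ a.s.

In particular, $(Wy)_i=(W'y)_i$ almost everywhere on the open cone where $|(Wy)_i|$ is strictly largest. By B2, the $i$th rows of $W$ and $W'$ agree. Hence $W=W'$. ■

In the rest of this section the update is exact. Put

$$T_t=tS_t,\qquad G_t=t\Gamma_t,\qquad X_t=(T_t,G_t),\qquad\chi(y,W)=\big(H_s(Wy)y^T,\,yy^T\big).$$

Then $X_{t+1}=X_t+\chi(y_{t+1},W_t)$.

For nonsingular $T$ and non-zero $G\succeq0$, let $\mathcal W(T,G)$ be the minimizer of $\Psi_G-2\langle\cdot,T\rangle$. It is smooth in $(T,G)$, because for nonsingular $Z$ formula (3) has the form $V=\frac12Z\big[I+(I+2\beta(Z^TZ)^{-1})^{1/2}\big]$. It satisfies

$$\nabla\Psi_G(\mathcal W(T,G))=2T.\tag{20}$$

Let $\kappa_t$ be the least eigenvalue of $\nabla^2\Psi_{\Gamma_t}(W_t)$. The Hessian of the cost in (4) is the quadratic form $E\mapsto2\|E\|^2+\beta_t\operatorname{tr}\big((V_t^{-1}E)^2\big)$. With $v_i=\sigma_i(V_t)$, its eigenvalues are $2+\beta_t/v_i^2$, and $2\pm\beta_t/(v_iv_j)$ for $i<j$. The least is $2-\beta_t/(v_{n-1}v_n)$. By (6) and $L_t\to L$, for large $t$,

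$$c\,\sigma_{n-1}(S_t)\le\kappa_t\le C\,\sigma_{n-1}(S_t).\tag{21}$$

Call a step from $(T,G)$ *regular* if $T$ is nonsingular and the new signal is tie-free for $\mathcal W(T,G)$. For a coordinate projection $P$ of rank $s$,

$$\det(T+PWyy^T)=\det(T)\,\big(1+y^TT^{-1}PWy\big).$$

The last factor equals one on the non-zero subspace $\ker PW$. It therefore vanishes only on a null subset of each centered sphere. Hence, a.s., once $T_t$ is nonsingular all subsequent steps are regular.

Let $\mathbb H=\{(A,A'):A'=A'^T,\ \operatorname{tr}A'=0\}$. Fix $X_t$ and the norms of $y_{t+1},\dots,y_{t+k}$, and view $X_{t+k}$ as a function of the directions of these signals. It takes values in a translate of $\mathbb H$. Let $\mathcal E_{t,k}$ be the event that these $k$ steps are regular and that, at the observed directions, the differential of this function maps onto $\mathbb H$.

*Lemma 5:* Almost surely, some $\mathcal E_{t,k}$ occurs.

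*Proof:* By B2, $\operatorname{supp}\pi$ contains a centered sphere $\mathbb S$ of positive radius. By Lemma 7 of Appendix B, no non-zero element of $\mathbb H$ is orthogonal to the ranges of all differentials of $\chi(\cdot,W_\infty)|_{\mathbb S}$ at tie-free points. So there are tie-free $z_1,\dots,z_k\in\mathbb S$ at which these ranges together span $\mathbb H$.

Let $w_l\in\mathbb S$ be proportional to the $l$th column of $W_\infty^{-1}$. Apply Lemma 2(b) to the list consisting of $m$ copies of $w_1,\dots,w_n$, followed by $z_1,\dots,z_k$. The map $H_s$ is continuous at $s$-sparse vectors. Hence

$$(T_{t_i+mn}-T_{t_i})W_{t_i}^T\to m\Lambda,$$

where $\Lambda$ is a positive diagonal matrix independent of $m$. Also, $T_tW_t^T=tR_t\Sigma_t\phi_t(\Sigma_t)R_t^T\succeq0$ for every $t$.

Put $t=t_i+mn$. For large $m$, and then large $i$, it follows that $\sigma_n(T_j)\ge cm$ for $t\le j\le t+k$, with $c$ independent of $m$. In particular, these $k$ steps are regular. Differentiating (20) and using (21) gives

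$$\|D\mathcal W(X_j)\|\le C/(j\kappa_j)\le C/m .$$

By the chain rule, the differential in the definition of $\mathcal E_{t,k}$ is within $O(1/m)+o(1)$ of that of $\sum_l\chi(z_l,W_\infty)$. The latter is onto, and surjectivity is an open condition. ■

Next, fix a non-zero $G\succeq0$ and a sequence of signals $\mathbf y$. Let $\Phi_k(T)$ be the first component of the state after $k$ steps from $(T,G)$, driven by $\mathbf y$. Let $\mathcal N(G,\mathbf y)$ be the set of $T$ for which all steps are regular and

$$\sup_{k\ge1}\|\Phi_k(T)\|/k<\infty,\qquad k^{-n^2}|\det D\Phi_k(T)|\to\infty .$$

*Lemma 6:* The set $\mathcal N(G,\mathbf y)$ has Lebesgue measure zero.

*Proof:* We first show that one step is injective. Let $W=\mathcal W(T,G)$ and $W'=\mathcal W(T',G)$, and suppose that

$$T+H_s(Wy)y^T=T'+H_s(W'y)y^T.$$

Pairing the difference with $W-W'$ and using (19) gives $\langle T-T',W-W'\rangle\le0$. Adding the two inequalities that express the optimality of $W$ and $W'$ gives the reverse inequality. Both optimality inequalities are thus equalities. So $W'$ also minimizes $\Psi_G-2\langle\cdot,T\rangle$, and (20) yields $T=T'$.

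Hence $\Phi_k$ is smooth and injective on the open set where the first $k$ steps are regular. Let $\mathcal N_M$ be the part of $\mathcal N(G,\mathbf y)$ on which $\|\Phi_k\|\le Mk$ for all $k\ge1$. By change of variables,

$$\int_{\mathcal N_M}k^{-n^2}|\det D\Phi_k(T)|\,dT=k^{-n^2}\operatorname{vol}\Phi_k(\mathcal N_M)\le CM^{n^2}.$$

By Fatou's lemma, every $\mathcal N_M$ is null. ■

*Proposition 5:* Statement (vi) holds a.s.

*Proof:* By (21), it suffices to show that $\lim\kappa_t>0$ a.s.

At a regular step from time $j$, the derivative of $T_{j+1}$ with respect to $T_j$ is $I+\mathcal A_j\mathcal B_j$, where

$$\mathcal A_jE=P_jE\,y_{j+1}y_{j+1}^T,\qquad\mathcal B_j=\frac2j\big[\nabla^2\Psi_{\Gamma_j}(W_j)\big]^{-1}.$$

Here $P_j$ is the projection selected by $H_s$ at $W_jy_{j+1}$, and the inverse exists by differentiation of (20). Both operators are symmetric and positive semidefinite.

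Let $E_j$ be an $\mathcal F_j$-measurable unit eigenvector for $\kappa_j$, and put $\omega_j=\min\{1,\|P_jE_jy_{j+1}\|^2\}$. Then

$$\det(I+\mathcal A_j\mathcal B_j)=\det\big(I+\mathcal B_j^{1/2}\mathcal A_j\mathcal B_j^{1/2}\big)\ge1+\frac{2\omega_j}{j\kappa_j}.\tag{22}$$

The mean $\mathbb E[\omega_j\mid\mathcal F_j]$ is a continuous function of $(W_j,E_j)$, since ties have probability zero. It is positive, because every row index is selected on an open cone of signals. By compactness it is at least some $c>0$ when $W_j\in\mathcal K$. The series $\sum_j(\omega_j-\mathbb E[\omega_j\mid\mathcal F_j])/j$ converges a.s., so

$$\sum_{j\le t}\omega_j/j\ge c\log t-O(1).$$

If $\kappa_j\to0$, the products of the determinants in (22) therefore grow faster than every power of $t$. Also, $\|T_t\|=O(t)$. By Lemma 5, a.s. on $\{\kappa_j\to0\}$ there are $t,k$ such that

$$\mathcal E_{t,k}\ \text{ occurs, and }\ T_{t+k}\in\mathcal N\big(G_{t+k},(y_j)_{j>t+k}\big).\tag{23}$$

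Fix $t$ and $k$. Condition on $\mathcal F_t$, on the norms of the next $k$ signals, and on all later signals $\mathbf y$. By Lemma 6 and Fubini's theorem, the Borel set $\{(T,G):T\in\mathcal N(G,\mathbf y)\}$ is null in each translate of $\mathbb H$. The preimage of a null set under a submersion is null, and the $k$ directions have a joint density. So (23) has probability zero. A countable union completes the proof. ■

*Proposition 6:* Statements (v) and (vii) hold a.s.

*Proof:* Let $W_*$ be stationary with $\nabla^2\psi(W_*)\succ0$, and put $\xi_*=(\frac12\nabla\psi(W_*),\Gamma)$. Near $(W_*,\xi_*)$, the implicit function theorem gives a unique smooth solution $W=w(\xi)$ of $\nabla\Psi_G(W)=2S$, where $\xi=(S,G)$. If $W_\infty$ is close enough to $W_*$, then $\xi_t=(S_t,\Gamma_t)$ eventually satisfies $W_t=w(\xi_t)$ and

$$\xi_{t+1}-\xi_t=\frac{\chi(y_{t+1},w(\xi_t))-\xi_t}{t+1}.\tag{24}$$

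By Proposition 5, we may take $W_*=W_\infty$. This gives the first bound in (vii). The second follows from Taylor's formula, since $\nabla\hat g_{t+1}(W_{t+1})=0$.

For (v), fix a deterministic $W_*$ as above at which $\nabla^2g$ has a negative eigenvalue. We show that $W_\infty$ a.s. avoids a neighborhood of $W_*$. Countably many such neighborhoods cover all these points, so this suffices.

*Unstable coordinates.* The mean field of (24) is $b(\xi)=\big(\frac12\nabla F(w(\xi)),\Gamma\big)-\xi$. Its derivative at $\xi_*$ is block triangular, with diagonal blocks

$$-\nabla^2g(W_*)\,[\nabla^2\psi(W_*)]^{-1}\qquad\text{and}\qquad-I .$$

The first block is similar to a symmetric matrix with a positive eigenvalue. Thus the unstable space is non-zero, lies in $\{(S,0)\}$, and has a basis of eigenvectors.

Use this basis for the unstable part of the coordinates $\xi-\xi_*=(\xi^u,\xi^{cs})$. Let $\eta(\xi)=\xi^u-\varphi(\xi^{cs})$, with $\varphi$ from Theorem 6 of Appendix C. The $C^1$ function $D\eta\,b$ vanishes where $\eta=0$. Integrating its derivative in $\xi^u$ gives $D\eta\,b=J(\xi)\eta$, where $J$ is continuous and $J(\xi_*)$ is positive diagonal. On a small closed ball $O$ about $\xi_*$, therefore,

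$$\langle\eta,D\eta\,b\rangle\ge c\|\eta\|^2.\tag{25}$$

*Noise in these coordinates.* For a unit vector $e$, the functional $e^TD\eta(\xi_*)$ does not vanish on $\{(S,0)\}$. By B2 and Lemma 7, $e^TD\eta(\xi_*)\chi(y,W_*)$ is not a.s. constant. By continuity we may shrink $O$ so that

$$\zeta(y,\xi,e)=e^TD\eta(\xi)\big[\chi(y,w(\xi))-\mathbb E\chi(y,w(\xi))\big]$$

has variance at least $c$ and fourth moment at most $C$, for all $\xi\in O$ and all unit $e$.

Let $e_j=\eta(\xi_j)/\|\eta(\xi_j)\|$ if $\xi_j\in O$ and $\eta(\xi_j)\ne0$, and let $e_j$ be a fixed unit vector otherwise. Put $\zeta_j=\zeta(y_{j+1},\xi_j,e_j)$, replacing $\xi_j$ by $\xi_*$ when $\xi_j\notin O$. Define

$$Y_t=\sqrt t\,\sum_{j\ge t}\frac{\zeta_j}{j+1}.$$

Given $\mathcal F_t$, this has mean zero and second moment at least $c$. By Theorem 3, its fourth moment is at most $C$. Hölder's inequality then bounds $\mathbb E[Y_t^+\mid\mathcal F_t]=\frac12\mathbb E[|Y_t|\mid\mathcal F_t]$ from below. By Cauchy–Schwarz, $\mathbb P(Y_t\ge c'\mid\mathcal F_t)\ge c'$ for some $c'>0$. Theorem 4 shows that a.s. $Y_t\ge c'$ infinitely often.

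*Contradiction.* Suppose that $W_\infty$ is so close to $W_*$ that (24) eventually holds and $\xi_\infty=\lim\xi_t$ is interior to $O$. Then $b(\xi_\infty)=0$, so $\eta(\xi_\infty)=0$ by (25). For large $j$, Taylor's formula and (25) give

$$\|\eta(\xi_{j+1})\|\ge e_j^T\eta(\xi_{j+1})\ge\|\eta(\xi_j)\|+\frac{\zeta_j}{j+1}-C\,\frac{1+\|y_{j+1}\|^4}{j^2}.$$

Sum over $j\ge t$ and apply the strong law to the last term. This gives $Y_t\le Ct^{-1/2}$ for all large $t$, an event of probability zero. ■

Propositions 4–6 prove Theorem 2.

## V. Conclusions

Online transform learning needs no condition on the singular values along its trajectory. For i.i.d. signals, one moment bound guarantees convergence to the stationary set, with either the exact or the fast update. For regular laws the iterates converge, and the exact update avoids strict saddles without added noise or a random start. We leave open saddle avoidance for the fast update, and a rate of convergence under B1 alone.

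## Appendix A
## Proof of Lemma 2

(a) On $\mathcal K$, the function $\ell(y,\cdot)$ is bounded by $C(1+\|y\|^2)$ and has a Lipschitz constant of the same size. Let $r=\min\{p/2,2\}$.

Cover $\mathcal K$ by an $\epsilon$-net with at most $C\epsilon^{-n^2}$ points. Apply Theorem 3 at each net point, and to the other two sums in $D_{t,k}$. This gives

$$\mathbb E\Big[\max_{k\le m}D_{t,k}\,\Big|\,\mathcal F_t\Big]\le C\big(\epsilon^{-n^2}m^{1/r}+\epsilon m\big).$$

Choose $2\alpha=(1-1/r)/(n^2+1)$ and $\epsilon=m^{-2\alpha}$. The bound becomes $Cm^{1-2\alpha}$. Summing over dyadic ranges of $k$ yields $\mathbb E[\Xi_t\mid\mathcal F_t]\le1+C\sum_{i\ge0}2^{-i\alpha}$.

(b) Take open balls $O,O_1,\dots,O_k$ with rational centers and radii, and with $\pi(O_j)>0$. Consider the event

$$\big\{(U_t,S_t)\in O,\quad y_{t+j}\in O_j\ \ (1\le j\le k),\quad\Xi_{t+k}\le2C_0\big\}.$$

By (a) and Markov's inequality, its probability given $\mathcal F_t$ is at least $\frac12\prod_j\pi(O_j)$ whenever $(U_t,S_t)\in O$. By Theorem 4, it occurs infinitely often a.s. on the event that $O$ is visited infinitely often. There are countably many choices of $k$ and of the balls. Shrinking the balls to the given points proves (b). ■

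## Appendix B
## A Property of the Thresholding Operator

*Lemma 7:* Let $n\ge3$, $1\le s<n$, $W\in GL_n$ and $A'=A'^T$. Suppose that $y\mapsto\langle(A,A'),\chi(y,W)\rangle$ is locally constant on the tie-free part of a centered sphere of positive radius. Then $A=0$, and $A'$ is a multiple of $I$.

*Proof:* Put $p_i(y)=(Ay)_i(Wy)_i$. Each index set $\mathcal I$ of size $s$ is selected by $H_s$ on an open part of the sphere. By homogeneity, we get the polynomial identity

$$\sum_{i\in\mathcal I}p_i(y)+y^TA'y=c_{\mathcal I}\|y\|^2 .$$

Comparing two sets that differ by one exchange shows that $p_i-p_j$ is a multiple of $\|y\|^2$. Some $y\ne0$ has $(Wy)_i=(Wy)_j=0$, so $p_i=p_j$. This common quadratic form vanishes on $n\ge3$ distinct hyperplanes, and is therefore zero. Both claims follow. ■

## Appendix C
## Useful Theorems

*Theorem 3 (Burkholder and Doob, see [17]):* For martingale differences $\mu_j$ and $r>1$,

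$$\mathbb E\max_{k\le m}\Big|\sum_{j\le k}\mu_j\Big|^r\le C_r\,\mathbb E\Big(\sum_{j\le m}\mu_j^2\Big)^{r/2}.$$

The same holds conditionally on the initial $\sigma$-field. For $r\le2$, the right side is at most $C_r\sum_j\mathbb E|\mu_j|^r$, and $\sum_j\mu_j$ converges a.s. if this last series is finite.

*Theorem 4 (Lévy):* For any events $E_t\in\mathcal F_\infty$, infinitely many of them occur a.s. on $\{\limsup_t\mathbb P(E_t\mid\mathcal F_t)>0\}$.

This follows by applying Lévy's zero-one law to $\bigcup_{j\ge m}E_j$ for each $m$.

*Theorem 5 (Łojasiewicz [18]):* Let $g$ be real analytic near a compact set on which $g=g^*$. There are $\theta\in[1/2,1)$ and $C$ such that $|g-g^*|^\theta\le C\|\nabla g\|$ near that set.

This form follows from the local inequality by a finite cover.

*Theorem 6 (Center-stable manifold [19]):* Let $b$ be a smooth vector field with $b(0)=0$. Let $E^u$ and $E^{cs}$ be the spectral subspaces of $Db(0)$ for eigenvalues with positive and non-positive real parts, respectively. Near $0$ there is a $C^2$ map $\varphi:E^{cs}\to E^u$, with $\varphi(0)=0$ and $D\varphi(0)=0$, such that $b$ is tangent to its graph.

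## Appendix D
## On the Analyticity of $g$

In both cases below, the positivity and moment conditions of B2 are immediate. Since $\psi$ is analytic, it remains to treat $F$.

Suppose that $y$ has a real analytic density $\varpi$ on the unit sphere. The substitution $y=W^{-1}z/\|W^{-1}z\|$ gives

$$F(W)=\frac1{|\det W|}\int_{\|z\|=1}\frac{\|H_s(z)\|^2}{\|W^{-1}z\|^{n+2}}\;\varpi\Big(\frac{W^{-1}z}{\|W^{-1}z\|}\Big)\,dz .$$

The non-smooth factor no longer depends on $W$. The other factors are jointly analytic and the domain is compact, so $F$ is analytic.

Now let $y$ be a bounded signal plus independent nondegenerate Gaussian noise. Its density $\varpi$ extends to an entire function, and

$$F(W)=|\det W|^{-1}\int_{\mathbb R^n}\|H_s(z)\|^2\,\varpi(W^{-1}z)\,dz .$$

For complex $W$ near a real nonsingular matrix, $|\varpi(W^{-1}z)|\le Ce^{-c\|z\|^2}$. The integral is therefore holomorphic in $W$.

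## Appendix E
## On the Role of the Assumptions

These examples use unit-norm signals, the exact update, $W_0=I/\sqrt2$ and a large $\lambda_0$. In this setting, [2, Lemma 1] gives $\sigma_1(Z_t)\le\lambda_0^{-1/2}$ for $\lambda_0\ge2$. By (3), uniformly in $t$,

$$\sqrt2\,W_t=R_tQ_t^T+O(1/\lambda_0).\tag{26}$$

*1) A3 fails for white signals.* Let $y$ be uniform on the sphere. Then $g$ is a function of $M=WW^T$. It equals $\lambda_0(\operatorname{tr}M-\frac12\log\det M)$ plus a smooth function that does not depend on $\lambda_0$. For large $\lambda_0$, it is strictly convex on a fixed ball about $I/2$, and so has at most one critical point there. By invariance under signed permutations, such a point is a multiple of $I$.

By Theorem 1 and (26), every accumulation point of $W_t$ is thus a multiple of an orthogonal matrix. Since $L$ is a multiple of $I$, (3) gives $\sigma_1(Z_t)-\sigma_n(Z_t)\to0$. For $n\ge2$, A3 therefore fails a.s.

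*2) The iterates can jump forever.* Let $n=3$ and $s=1$. Let $\mathcal C_1$ and $\mathcal C_2$ be spherical caps of radius $\epsilon$ about $e_1=(1,0,0)^T$ and $z=(3,4,0)^T/5$. Consider signals in $\mathcal C_1\cup\mathcal C_2$, with at most $t/N$ of the first $t$ in $\mathcal C_2$ for every $t$. Below, $\approx$ hides errors that vanish uniformly in $t$ as $\epsilon\to0$ and $N,\lambda_0\to\infty$.

Suppose that $x_j\in[1/3,1]\,e_1$ for all $j\le t$. Then only the first row of $Z_t$ is non-zero. By (26), the first row of $\sqrt2W_t$ is $\approx e_1^T$. The other two rows can be rotated freely by changing the SVD. For every such choice, $y_{t+1}\in\mathcal C_1$ gives $x_{t+1}\in[1/3,1]\,e_1$.

So for i.i.d. signals uniform on $\mathcal C_1$, the matrix $S_t$ has rank one at all times. The SVDs can be chosen so that $W_{t+1}-W_t\not\to0$. Theorem 1 applies nevertheless.

*3) Mixing does not suffice.* In the setting of the second example, two of the available rotations give

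$$\sqrt2\,W_tz\approx(3,\sqrt8,\sqrt8)^T/5\qquad\text{and}\qquad\sqrt2\,W_tz\approx(3,4,0)^T/5 .$$

Since $3>\sqrt8$, the first choice also preserves the induction hypothesis when $y_{t+1}\in\mathcal C_2$.

Let the visits to $\mathcal C_2$ form a renewal process with gaps uniform on $\{N,N+1\}$, and draw each signal uniformly from its cap. The signals are driven by a finite, irreducible, aperiodic Markov chain, so they mix geometrically. Their stationary marginal has a density; define $g$ by this marginal.

Use the second rotation immediately after each visit to $\mathcal C_2$, when the next signal is sure to lie in $\mathcal C_1$. Use the first rotation at all other times. Then every code is a multiple of $e_1$.

Let $W$ be an accumulation point along the visits. Since $\nabla\Psi_{\Gamma_t}(W_t)=2S_t$ and $\Gamma_t\to\Gamma$, the second row of $\nabla\psi(W)$ is zero. The second row of $\nabla F(W)$ is $2\mathbb E\big[(Wy)_2\,y^T\mathbf 1_{\mathcal C_2}(y)\big]\ne0$. Thus, almost surely, the iterates have a non-stationary accumulation point.

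## References

[1] S. Ravishankar, B. Wen, and Y. Bresler, "Online sparsifying transform learning – Part I: Algorithms," *IEEE J. Sel. Topics Signal Process.*, vol. 9, no. 4, 2015.

[2] S. Ravishankar and Y. Bresler, "Online sparsifying transform learning – Part II: Convergence analysis," *IEEE J. Sel. Topics Signal Process.*, vol. 9, no. 4, 2015.

[3] S. Ravishankar and Y. Bresler, "$\ell_0$ sparsifying transform learning with efficient optimal updates and convergence guarantees," *IEEE Trans. Signal Process.*, vol. 63, no. 9, 2015.

[4] J. Mairal, F. Bach, J. Ponce, and G. Sapiro, "Online learning for matrix factorization and sparse coding," *J. Mach. Learn. Res.*, vol. 11, 2010.

[5] J. Mairal, "Stochastic majorization-minimization algorithms for large-scale optimization," in *Advances in Neural Information Processing Systems*, 2013.

[6] H. Lyu, D. Needell, and L. Balzano, "Online matrix factorization for Markovian data and applications to network dictionary learning," *J. Mach. Learn. Res.*, vol. 21, 2020.

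[7] H. Lyu, "Stochastic regularized majorization-minimization with weakly convex and multi-convex surrogates," arXiv:2201.01652.

[8] T. Tran *et al.*, "Tractable incremental estimation of softmax-gated mixtures of experts via stochastic majorization-minimization," arXiv:2601.19811.

[9] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, 1990.

[10] O. Brandière and M. Duflo, "Les algorithmes stochastiques contournent-ils les pièges?" *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 32, 1996.

[11] O. Raimond and P. Tarrès, "Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes," arXiv:2311.02978.

[12] J. Qiu, B. Ma, A. Milzarek, and J. Zhang, "Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov–Perron framework," arXiv:2608.03001.

[13] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. Syst. Sci.*, vol. 71, 2005.

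[14] V. B. Tadić, "Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema," *Stochastic Process. Appl.*, vol. 125, 2015.

[15] M. Benaïm, "On strict convergence of stochastic gradients," arXiv:1610.03278.

[16] Y. K. Cheung and G. Piliouras, "Vortices instead of equilibria in minmax optimization: Chaos and butterfly effects of online learning in zero-sum games," in *Proc. Conference on Learning Theory*, 2019.

[17] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[18] S. Łojasiewicz, "Une propriété topologique des sous-ensembles analytiques réels," in *Les Équations aux Dérivées Partielles*. CNRS, 1963.

[19] A. Kelley, "The stable, center-stable, center, center-unstable, unstable manifolds," *J. Differential Equations*, vol. 3, 1967.
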